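# The Consistency Region for Learning the Latent Dimension of Wasserstein Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent Wasserstein GAN (LWGAN) of Qiu, Gao and Wang selects its latent dimension $s$ by minimizing an empirical transport criterion plus a penalty $\lambda_n s$. Its consistency theorem asks for a data manifold with a single chart, fixed networks that contain exact optimizers, and $\sqrt n\lambda_n\to\infty$. We remove these requirements and determine, up to logarithmic factors, when the estimator is consistent. Let the data have dimension $r\ge2$, let the networks grow with $n$, and let the generators be $L_n$-Lipschitz, with $L_n$ at least a power of $\log n$. The estimator is consistent if
$$L_n\ll n^{2/(r(r-1))}\qquad\text{and}\qquad 0\le\lambda_n\ll L_n^{1-r}\min\{1,\;nL_n^{-r(r-1)}\},$$
and it underestimates $r$ when either bound is exceeded by a suitable power of $\log n$. In particular, no penalty is needed. The result covers every smooth positive density on a closed connected manifold, whatever its topology. We also find the size of the criterion at every rank, the limit of the estimator under polynomial tuning, and a nearly exponential bound on its error probability.

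*Keywords*: consistency, generative adversarial networks, intrinsic dimension, Lipschitz interpolation, random matching, Wasserstein distance

## 1 Introduction

A latent variable generative model describes a random vector $X\in\mathbb R^p$ as the image of a normal vector under a generator $G$. When the law $P_X$ lives on an $r$-dimensional manifold, $r$ is the natural number of latent coordinates, and one would like the training criterion itself to reveal it.

**LWGAN.** Qiu et al. (2024) proposed such a criterion, building on the Wasserstein GAN (Arjovsky et al., 2017), the Wasserstein auto-encoder (Tolstikhin et al., 2018), and their combination by Chen et al. (2021). Let $X_1,\dots,X_n\sim P_X$ and $Z_{0,1},\dots,Z_{0,n}\sim N(0,I_d)$ be independent, and let $A_s$ be the projection onto the first $s$ coordinates. Given classes $\mathcal G,\mathcal Q,\mathcal F$ of generators, encoders and critics, the score of rank $s$ is
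$$\hat V_n(s)=\inf_{G\in\mathcal G,\,Q\in\mathcal Q}\ \sup_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\Big[\|X_i-G(Q(X_i))\|+f(G(Q(X_i)))-f(G(A_sZ_{0,i}))\Big].\tag{1}$$
The estimated dimension is
$$\hat r=\text{the smallest minimizer of }\ \hat V_n(s)+\lambda_ns\ \text{ over }1\le s\le d.\tag{2}$$
Their Theorem 5 states that $\mathbb P(\hat r=r)\to1$ if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. It assumes that the manifold is homeomorphic to $\mathbb R^r$, that the networks have a fixed compact parameter set, and that they attain certain optima defined over all continuous maps.

**Other work on dimension.** Tan et al. (2024) prove selection consistency for a GAN with a group penalty and a Hölder generator. There are also estimators that fit no generative model (Kim et al., 2019; Block et al., 2022; Ong et al., 2026). The first of these has superexponentially small error when the geometric constants are known, a rate we do not claim to improve. On the approximation side, space-filling generators can imitate a distribution with too few latent coordinates (Bailey and Telgarsky, 2018; Wang et al., 2025). Badger and Palmer (2026) construct space-filling maps between cubes with the optimal Hölder exponent. Stéphanovitch et al. (2022) describe the optimal Lipschitz generator for a finite sample and a continuous one-dimensional latent law.

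**Lipschitz maps between random sets.** The score (1) turns out to be the cost of a Lipschitz matching between two random samples. Related problems include embeddings of random sequences (Basu and Sly, 2014), bijections from random lattice sets onto a grid (Dymond, 2020), and two-sided distortion between samples (Benjamini et al., 2026). We borrow from Dymond the plan of composing small deformations over dyadic scales, which he credits to Rivière and Ye (1996), and then rounding to a matching.

The existing guarantee for (2) has several limitations. A single chart excludes spheres and tori. Fixed networks represent only a finite-dimensional family of distributions. One of the optimality assumptions cannot produce the gap between ranks that the proof needs. Finally, to our knowledge, no necessary conditions on the tuning of (2), or of a comparable selection rule, have been established.

We keep the estimator (2), let the networks grow, and control the generator through its Lipschitz constant $L_n$. Our main result, Theorem 2, gives conditions on $(L_n,\lambda_n)$ that are sufficient for consistency and, up to logarithms, necessary. There is no lower bound on $\lambda_n$, because the score is exactly zero at the true rank with probability tending to one. The upper bounds come from the scores of smaller ranks, which pass through three regimes as $L_n$ increases.

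Section 2 explains why the generator must be restricted, and Section 3 sets up the model. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the appendix.

## 2 Issues of Unrestricted Generators

With all 1-Lipschitz critics allowed, the population version of the criterion is
$$\mathfrak F_s(G,Q)=\mathbb E\|X-G(Q(X))\|+W_1\big(P_{G(Q(X))},P_{G(A_sZ_0)}\big).$$
For $s<r$, a continuous auto-encoder with $s$ latent coordinates cannot reconstruct an $r$-manifold exactly. This obstruction gives no quantitative gap, as the following form of the space-filling phenomenon shows.

**Proposition 1.** *If $\mathbb E\|X\|<\infty$, then for every $s\ge1$ the infimum of $\mathfrak F_s(G,Q)$ over continuous $G$ and $Q$ is zero. This remains true if $Q$ takes values on the first coordinate axis.*

Assumption 3(b) of Qiu et al. (2024) implies, for $s<r$, that this infimum is attained and equals the population score of the network class. By Proposition 1, the assumption either fails or makes that score zero. Their argument for a positive score passes from $h(W)\overset d=W$ to $h(W)=W$ almost surely, which is not a valid step. We therefore use nothing from that proof. The gap between ranks has to come from a quantitative restriction, and we use a Lipschitz bound.

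## 3 The Lipschitz-Constrained LWGAN

### 3.1 Data distributions

**Assumption 1.** (a) For some $r\le d$, $X$ has the law of $G_0(U)$, where $U\sim N(0,I_r)$ and $G_0:\mathbb R^r\to\mathbb R^p$ is Lipschitz, with derivative of rank $r$ on a set of positive measure. (b) There is a constant $C_0$ such that $P_X(B(x,t))\le C_0t^r$ for all $x$ and $t>0$.

The map $G_0$ need not be injective or belong to $\mathcal G$, and no exact encoder has to exist. The support may intersect itself. The assumption also allows any closed connected topology.

**Proposition 2.** *Let $\mathcal X\subset\mathbb R^p$ be a compact connected smooth submanifold without boundary, of dimension $2\le r\le d$. Every distribution with a smooth positive density on $\mathcal X$ satisfies Assumption 1.*

Khrulkov and Oseledets (2019) use smooth surjections from a cube onto such manifolds. Here we also need the image law to be $P_X$.

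### 3.2 Network classes

The classes may depend on $n$.

**Assumption 2.** There is a constant $c_0\in(0,1]$ with the following properties.

(a) Every $G\in\mathcal G$ is $L_n$-Lipschitz. Every $c_0L_n$-Lipschitz map from at most $n$ points of $\mathbb R^d$ into $\mathbb R^p$ extends to a member of $\mathcal G$.

(b) Every $f\in\mathcal F$ is 1-Lipschitz. Every $c_0$-Lipschitz function on at most $2n$ points of $\mathbb R^p$ extends to a member of $\mathcal F$.

(c) Every map from at most $n$ points of $\mathbb R^p$ into $\mathbb R^d$ extends to a member of $\mathcal Q$.

The full Lipschitz classes, together with all continuous encoders, satisfy this with $c_0=1$. ReLU networks with $O(n)$ weights and depth $O(\log n)$, subject to the two Lipschitz bounds, satisfy it with $c_0=(pd)^{-1/2}$. Indeed, McShane's extension $u\mapsto\min_i\{y_i+a\|u-u_i\|_\infty\}$ is such a network. Apply it to each output coordinate, with $a=L_n/\sqrt p$ for generators, $a=1$ for critics, and $a$ large for encoders.

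Let $Z_i\in\mathbb R^s$ consist of the first $s$ coordinates of $Z_{0,i}$, and define
$$D_n(s,L)=\inf_{G,\sigma}\ \frac1n\sum_{i=1}^n\|X_{\sigma(i)}-G(Z_i)\|,$$
where $G:\mathbb R^s\to\mathbb R^p$ ranges over $L$-Lipschitz maps and $\sigma$ over permutations.

**Lemma 1.** *Under Assumption 2, $\ c_0D_n(s,L_n)\le\hat V_n(s)\le3D_n(s,c_0L_n)$.*

### 3.3 Existence of interpolating generators

Using $G_0$ as the generator bounds $D_n(r,L)$ only by an empirical transport cost, of order about $n^{-1/r}$. The following tool allows the cost to be removed entirely.

**Proposition 3.** *Let $r\ge2$, and let $Z_1,\dots,Z_n,U_1,\dots,U_n$ be independent $N(0,I_r)$ vectors. With probability $1-O(1/\log n)$, there is a permutation $\sigma$ such that*
$$\|U_{\sigma(i)}-U_{\sigma(j)}\|\le(\log n)^{2r+19}\|Z_i-Z_j\|\qquad\text{for all }i,j.$$

The difficulty is that the closest latent pair is about $n^{-2/r}$ apart, far below the typical spacing. Every tight latent cluster must be sent to a comparably tight cluster in the other sample. We place all clusters at once, using a random volume-preserving deformation and the spread theorem of Frankston et al. (2021).

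## 4 Theoretical Results

Throughout, $b=(3r+20)(r^2+r+1)+2$, an exponent we have not tried to optimize. The positive constants $c,C$ may change between occurrences. They may depend on $G_0,C_0,p,d,c_0$, but not on $n,L_n,\lambda_n$.

### 4.1 Size of the rank scores

For $1\le s<r$, put
$$\epsilon_{n,s}=L_n^{-s/(r-s)},\qquad g_{n,s}=\epsilon_{n,s}\min\{1,\;n\epsilon_{n,s}^r\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $r\ge2$ and $L_n\ge(\log n)^b$. Each of the following holds with probability tending to one.*

*(a) For $r\le s\le d$, $\hat V_n(s)=0$.*

*(b) For $s<r$, $\hat V_n(s)\le(\log n)^bg_{n,s}$. If $n^2\epsilon_{n,s}^r\to\infty$, then also $\hat V_n(s)\ge c\,g_{n,s}$.*

*(c) For $s<r$, if $n^2\epsilon_{n,s}^r\le(\log n)^{-b}$, then $\hat V_n(s)=0$.*

The three regimes can be read as follows. An $s$-dimensional generator fills the data manifold to resolution $\epsilon=\epsilon_{n,s}$. When $\epsilon\ge n^{-1/r}$, a fixed fraction of the observations is missed by about $\epsilon$. Below that scale most observations can be fitted, but about $n^2\epsilon^r$ latent pairs are too close to be matched with data pairs, and each costs about $\epsilon$. These pairs disappear at $\epsilon\approx n^{-2/r}$, and the score then vanishes.

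### 4.2 Intrinsic dimension consistency

Define
$$\bar L_n=n^{2/(r(r-1))},\qquad \bar\lambda_n=g_{n,r-1}=L_n^{1-r}\min\{1,\;nL_n^{-r(r-1)}\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $r\ge2$, $L_n\ge(\log n)^b$ and $\lambda_n\ge0$. There is a constant $c>0$ for which the following hold.*

*(a) If $L_n/\bar L_n\to0$ and $\lambda_n\le c\bar\lambda_n$, then $\mathbb P(\hat r=r)\to1$.*

*(b) If $L_n\ge(\log n)^b\bar L_n$ or $\lambda_n\ge(\log n)^b\bar\lambda_n$, then $\mathbb P(\hat r<r)\to1$.*

For growing networks, the pair of conditions $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$ is thus neither necessary nor sufficient. Under polynomial tuning we can also identify the limit of $\hat r$ when it is wrong.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $r\ge2$. Take $L_n=n^\alpha$ and $\lambda_n=n^{-\beta}$, where $\alpha>0$ and $0<\beta\le\infty$, with $\beta=\infty$ meaning $\lambda_n=0$. Put*
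$$\mu=\min\Big\{\beta,\ \frac{1+\beta}{r+1},\ \frac2r\Big\}.$$
*If $r\mu/(\alpha+\mu)$ is not an integer, then*
$$\mathbb P\Big(\hat r=\Big\lceil\frac{r\mu}{\alpha+\mu}\Big\rceil\Big)\to1.$$

### 4.3 Error probability and tuning parameter selection

In the first regime, Assumption 1(b) can be dropped and the error probability bounded explicitly.

**Theorem 3.** *Let Assumptions 1(a) and 2 hold with $r\ge2$. There are constants $c,C>0$ such that, for large $n$, if*
$$(\log n)^b\le L_n\le c\,n^{1/(r(r-1))}\qquad\text{and}\qquad0\le\lambda_n\le cL_n^{1-r},$$
*then*
$$\mathbb P(\hat r\ne r)\le Ce^{-cn}+\min\Big\{\frac C{\log n},\ \exp\Big(-\frac{n\lambda_n^2}{(\log n)^b}\Big)\Big\}.$$

The choice $L_n=\exp(\sqrt{\log n})$ requires no knowledge of $r$ or $G_0$. With $\lambda_n=0$ it is consistent for every $r\ge2$. With $\lambda_n=\exp(-(\log n)^{2/3})$, the error probability is at most $\exp(-n^{1-o(1)})$.

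*Remark 1.* Interpolation does not prevent generalization. If a pair $(G,Q)$ has criterion zero at rank $r$, then $G$ maps the latent sample onto the data. The empirical measure of a normal sample in dimension $r\ge2$ has expected $W_1$ error at most $Cn^{-1/r}\log n$ (Fournier and Guillin, 2015, Theorem 1). The triangle inequality then gives $W_1(P_X,P_{G(A_rZ_0)})=O_P(L_nn^{-1/r}\log n)$. For the above $L_n$, this rate is $n^{-1/r+o(1)}$.

*Remark 2.* For $r=1$ we prove less. If $L_n\to\infty$, using $G_0$ in Lemma 1 gives $\hat V_n(1)=O_P(n^{-1/2})$, since $\int\sqrt{\Phi(1-\Phi)}<\infty$ for the normal distribution function $\Phi$. Hence $\hat r$ is consistent under Assumptions 1(a) and 2 whenever $\sqrt n\lambda_n\to\infty$.

## 5 Conclusion

For $r\ge2$ and Lipschitz bounds above a power of $\log n$, we have located the consistency region of the LWGAN rank estimator up to logarithmic factors. Consistency requires no global chart, no fixed network that represents the data law, and no penalty. It fails when the generator is too flexible or the penalty too large.

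The logarithmic gaps, the range $L_n<(\log n)^b$, and the unpenalized case $r=1$ remain open. Our results concern exact optimization of (1) with its single latent sample. They do not address the convergence of training, or algorithms that redraw the latent sample at every step.

## A Proof of Theorems

We take $n$ large, put $\ell=\log n$ and $R=3\sqrt\ell$, and write $X_i=G_0(U_i)$. A standard normal sample of size $n$ in dimension at most $d$ lies in $B(0,R)$, except with probability $C/n$. We use Kirszbraun's theorem, that Lipschitz maps between subsets of Euclidean spaces extend with the same constant. We also use Birkhoff's theorem, that couplings of two $n$-point empirical measures are mixtures of permutations.

### A.1 Proof of Proposition 1

The triangle inequality gives
$$\mathfrak F_s(G,Q)\le2\,\mathbb E\|X-G(Q(X))\|+W_1(P_X,P_{G(A_sZ_0)}).$$
Fix $\varepsilon>0$. Choose a measurable map $T$ with finitely many values $x_j$, each of positive probability, such that $\mathbb E\|X-T(X)\|<\varepsilon$. Split $\mathbb R$ into intervals $I_j$ of normal probability $\mathbb P(T(X)=x_j)$.

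Let $G$ be a continuous function of the first coordinate, with values in the convex hull of the $x_j$, that equals $x_j$ on $I_j$ apart from short end pieces. Pick $t_j$ with $G(t_je_1)=x_j$. By the theorems of Lusin and Tietze, some continuous $Q$ with values on the first axis equals $t_je_1$ on $\{T=x_j\}$ for all $j$, outside a set of arbitrarily small probability. Since the convex hull is bounded, the expectation and the $W_1$ distance above can both be made smaller than $2\varepsilon$. ∎

### A.2 Proof of Proposition 2

We first construct a local diffeomorphism from a box onto $\mathcal X$. Choose smooth embeddings $\psi_1,\dots,\psi_m:\mathbb R^r\to\mathcal X$ such that the sets $\psi_k((-1,1)^r)$ cover $\mathcal X$. Since $\mathcal X$ is connected and $r\ge2$, there is an immersed curve $\gamma:\mathbb R\to\mathcal X$ with $\gamma(t)=\psi_k(t-6k,0)$ on $J_k=[6k-2,6k+2]$.

Complete $\gamma'(t)$ to a basis by a smooth frame $E(t):\mathbb R^{r-1}\to T_{\gamma(t)}\mathcal X$ that is the coordinate frame on each $J_k$. This is possible after reflecting the last coordinate of some of the $\psi_k$. Choose a smooth family of Riemannian metrics on $\mathcal X$ whose member at time $t\in J_k$ is Euclidean in the chart $\psi_k$ on $[-3,3]^r$. Using the exponential map of the metric at time $t$, put
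$$\tau(t,w)=\exp^t_{\gamma(t)}(E(t)w).$$
Its derivative is invertible along $w=0$, and $\tau(t,w)=\psi_k(t-6k,w)$ on $J_k\times[-2,2]^{r-1}$.

Let $a(t)\in(0,1]$ be smooth, equal to one when $|t-6k|\le1$, and sufficiently small outside $\bigcup_kJ_k$. Then $F(t,w)=\tau(t,a(t)w)$ is a local diffeomorphism near the closure of $\mathcal B=(0,6m+6)\times(-1,1)^{r-1}$, and $F(\mathcal B)=\mathcal X$.

Let $F_0:\mathbb R^r\to\mathcal B$ be the diffeomorphism given in each coordinate by an affine function of $\tanh$. The density of $F_0(U)$ is positive on $\mathcal B$ and vanishes to infinite order at its boundary. A partition of unity shows that $F(F_0(U))$ has a smooth positive density on $\mathcal X$.

By Moser (1965), any two smooth positive probability densities on a closed connected manifold are related by a diffeomorphism. Composing $F\circ F_0$ with such a diffeomorphism gives a Lipschitz map $G_0$ of rank $r$ with image law $P_X$. Part (b) of the assumption follows from compactness and the boundedness of the density. ∎

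### A.3 Proof of Lemma 1

Write $\hat P$ for empirical measures. By Birkhoff's theorem, $D_n(s,L)=\inf_GW_1(\hat P_X,\hat P_{G(Z)})$.

The reconstruction term in (1) is at least $W_1(\hat P_X,\hat P_{G(Q(X))})$. By duality and Assumption 2(b), the supremum of the critic term lies between $c_0$ and $1$ times $W_1(\hat P_{G(Q(X))},\hat P_{G(Z)})$. The triangle inequality gives the lower bound.

For the upper bound, take a $c_0L_n$-Lipschitz $G$ with matching cost $D$. By Assumption 2(a), we may suppose that $G\in\mathcal G$. Let $Q$ send each observation to a latent sample point whose image is nearest to it. The reconstruction term is then at most $D$, and the critic term is at most $2D$. ∎

### A.4 Proof of Proposition 3

We fold the latent space onto itself, transfer both samples to a sphere, and construct the matching there.

Let $H:\mathbb R\to\mathbb R$ be the increasing function that satisfies $H(j/R)=j$ for $j\in\mathbb Z$ and is affine in $\Phi$ on each interval $[j/R,(j+1)/R]$. For an odd integer $K$, write
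$$H(z)=J+\frac{a+v}K,\qquad J\in\mathbb Z,\quad a\in\{0,\dots,K-1\},\quad v\in[0,1).$$
Call $a_K(z)=a$ the *label* of $z$. Two labels are *adjacent* if they differ by $0$ or $\pm1$ modulo $K$. Define $\zeta_K(z)=H^{-1}(J+v)$ when $a$ is even, and $\zeta_K(z)=H^{-1}(J+1-v)$ when $a$ is odd.

**Lemma 2.** *If $Z\sim N(0,1)$, then $\zeta_K(Z)\sim N(0,1)$, and $a_K(Z)$ is uniform and independent of $\zeta_K(Z)$. On $[-R,R]$, the map $H$ is $CR$-Lipschitz, $\zeta_K$ is $CK$-Lipschitz, and $|\zeta_K(z)-z|\le1/R$. Points of $[-R,R]$ within $c/(KR)$ of each other have adjacent labels.*

*Proof.* For a normal input, $J,a,v$ are independent, and $a$ and $v$ are uniform. This proves the first assertion. The normal density varies by a bounded factor on each mesh interval meeting $[-R,R]$, so $H'\asymp R$ on these intervals. The map $\zeta_K$ preserves each mesh interval, and it is continuous because $K$ is odd. The remaining assertions follow, using $a_K(z)=\lfloor KH(z)\rfloor\bmod K$. ∎

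Let $S$ be the unit sphere of dimension $r\ge2$, with geodesic distance $\operatorname{dist}$, uniform probability measure $\omega$, and a marked point $o$. The next lemma is a volume-preserving analogue of local nondeterminism for Gaussian processes (Berman, 1973).

**Lemma 3.** *There is a random homeomorphism $\Psi$ of $S$ with the following properties. Every realization fixes $o$, preserves $\omega$, and is 2-Lipschitz with a 2-Lipschitz inverse. If $u_0=o,u_1,\dots,u_k$ are pairwise at least $n^{-2}$ apart and $\Delta_l=\min_{m<l}\operatorname{dist}(u_l,u_m)$, then for all Borel sets $B_l$,*
$$\mathbb P\big(\Psi(u_l)\in B_l\text{ for }1\le l\le k\big)\le\prod_{l=1}^kC(\ell/\Delta_l)^r\,\omega(B_l).\tag{3}$$

*Proof.* Let $\chi$ be smooth, supported in $B(0,4)\subset\mathbb R^r$, and equal to one on $B(0,3)$. For each $i\le r$, choose $i'\ne i$, put $g_i(u)=\chi(u)u_{i'}$, and set
$$v_i=(\partial_{i'}g_i)e_i-(\partial_ig_i)e_{i'}.$$
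This field is divergence free and equals $e_i$ on $B(0,3)$.

Let $\rho_0$ be a small constant and $\eta=c/\ell$. Given a center $w\in S$, a radius $\rho\le\rho_0$ and $\xi\in[-1,1]^r$, transfer the field $\eta\rho\sum_i\xi_iv_i(\cdot/\rho)$ to $S$ by Lambert's equal-area chart centered at $w$. The resulting field is divergence free and supported in $B(w,5\rho)$. Its norm is at most $C\eta\rho$, and its covariant derivative is at most $C\eta$.

Its time-one flow therefore preserves $\omega$, moves points by at most $C\eta\rho$, and is $e^{C\eta}$-bi-Lipschitz. On $B(w,2\rho)$ this flow is, in the chart, translation by $\eta\rho\xi$. For uniform $\xi$, the image of any point of $B(w,2\rho)$ thus has density at most $C(\eta\rho)^{-r}$.

Use all radii $\rho=2^{-j}\rho_0\ge n^{-2}/16$, with $j\ge0$. For each radius, take a maximal $\rho$-separated set of centers and discard those within $5\rho$ of $o$. Split the rest into a bounded number of classes, within each of which the balls $B(w,5\rho)$ are disjoint. Give each pair $(w,\rho)$ an independent uniform $\xi$.

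Define $\Psi$ by applying the flows class by class, from the smallest radius to the largest. There are $O(\ell)$ classes in total, so $\Psi$ is 2-bi-Lipschitz if the constant in $\eta$ is small. The flows of radius at most $\rho$ together move any point by at most $C\eta\rho\le\rho$.

To prove (3), take the largest available radius $\rho\le\Delta_k/8$, so that $\rho\ge c\Delta_k$. Take a center $w$ within $\rho$ of $u_k$. It is at least $7\rho$ from $u_0,\dots,u_{k-1}$, so it was not discarded. When its flow is applied, the current image of $u_k$ lies in $B(w,2\rho)$, and those of the earlier points lie outside $B(w,5\rho)$.

Condition on all parameters except that of $(w,\rho)$. Then $\Psi(u_1),\dots,\Psi(u_{k-1})$ are determined. The point $\Psi(u_k)$ has density at most $C(\ell/\Delta_k)^r$, because the later flows preserve $\omega$. Induction on $k$ proves (3). ∎

We need two published results.

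**(F1)** (García Trillos et al., 2020, Theorem 2.) For $r\ge2$, the empirical measure of $n$ independent uniform points of $S$ is within $\infty$-Wasserstein distance $C\ell^{3/4}n^{-1/r}$ of $\omega$, with probability $1-O(n^{-2})$.

**(F2)** (Frankston et al., 2021, Theorem 1.1 in its spread form.) There is an absolute constant $C_1$ with the following property. Let $\mathcal C$ be a random nonempty subset of a finite set $\Omega$, with $|\mathcal C|\le n$ and $\mathbb P(B\subset\mathcal C)\le\nu^{|B|}$ for every $B\subset\Omega$. Suppose that $C_1\nu\log n\le1$, and retain each element of $\Omega$ independently with that probability. Then the retained set contains a possible value of $\mathcal C$ with probability at least $1/2$.

**Lemma 4.** *Let $K\ge\ell^{2r+12}$. Let $x_1,\dots,x_n,y_1,\dots,y_n$ be uniform on $S$ and $a_1,\dots,a_n$ uniform on $\{0,\dots,K-1\}$, all independent. With probability $1-O(1/\ell)$, there is a permutation $\sigma$ such that*
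$$\operatorname{dist}(x_{\sigma(i)},x_{\sigma(j)})\le C\ell^2\operatorname{dist}(y_i,y_j)\quad\text{whenever }a_i,a_j\text{ are adjacent},\tag{4}$$
$$\operatorname{dist}(y_i,o)\le C\ell^3\operatorname{dist}(x_{\sigma(i)},o)\quad\text{for all }i.\tag{5}$$

*Proof.* Put $h=n^{-1/r}$. By union bounds and (F1), the following hold with probability $1-O(1/\ell)$.

- (E1) Each $y_i$ has at most $\ell$ other points $y_j$ within distance $h$.
- (E2) The points $o,y_1,\dots,y_n$ are pairwise at least $n^{-2}$ apart.
- (E3) Every $x_j$ is at least $h/\ell$ from $o$.
- (E4) Both empirical measures are within $\infty$-Wasserstein distance $h\ell$ of $\omega$.

*Step 1: counting clusters.* Call $i$ *crowded* if some $j\ne i$ with an adjacent label has $\operatorname{dist}(y_i,y_j)<h$. Let $I$ be the set of crowded indices.

Condition on points $y$ satisfying (E1), and fix $k$ distinct indices. If all are crowded, each can choose a witness, and there are at most $\ell^k$ such choices in total. The graph of chosen pairs has at least $k$ vertices and none is isolated, so it contains a forest with at least $k/2$ edges. Label differences along a forest are independent and uniform modulo $K$. Hence all $k$ indices are crowded with probability at most $\theta^k$, where $\theta=\ell\sqrt{3/K}$.

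A *pattern* of size $k$ is a rooted tree with $k$ edges, each edge $e$ carrying a length $t_e$ that is a power of two in $[n^{-2},16]$. Up to isomorphism there are at most $(C\ell)^k$ patterns. A *copy* of a pattern assigns $o$ to the root and distinct points $y_i$, $i\in I$, to the other vertices, so that the ends of each edge $e$ are within distance $t_e$.

Let $N(T)$ count the copies of $T$. Integrating from the leaves gives
$$\mathbb E\big[N(T)\mathbf 1_{\mathrm{(E1)}}\big]\le(Cn\theta)^k\prod_et_e^r.$$
Apply Markov's inequality with the factor $(C\ell^2)^k$, and sum over patterns and over $k\ge1$. Since $\ell^2\theta\le C\ell^{-r-3}$, with probability $1-O(1/\ell)$ we have
$$N(T)\le(Cn\ell^{-r-3})^k\prod_et_e^r\qquad\text{for every }k\text{ and every pattern }T\text{ of size }k.\tag{6}$$

Apply (6) to a path with $k=\lceil\ell\rceil$ edges, where the root edge has length 4 and the others have length in $[8h\ell,16h\ell)$. The bound is at most $Cn(C\ell^{-3})^{k-1}<1$. Thus:

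- (E5) A sequence of distinct crowded points with consecutive distances at most $8h\ell$ has at most $\ell$ terms.

*Step 2: placing the crowded points.* Condition on $y$ and $a$ satisfying (E2) and (6). We show that, with high probability over $x$, there are a realization of the map $\Psi$ of Lemma 3 and an injection $\tau:I\to\{1,\dots,n\}$ such that
$$\operatorname{dist}(\Psi(y_i),x_{\tau(i)})\le n^{-3}\qquad(i\in I).\tag{7}$$
We may assume that $I$ is nonempty. Partition $S$ into $M\ge n$ cells of equal measure and diameter at most $n^{-3}$. The points $\Psi(y_i)$, $i\in I$, lie in distinct cells by (E2). Let $\mathcal C$ be the set of these cells.

Fix distinct cells $B_1,\dots,B_k$, choose $u_l\in B_l$, and put $u_0=o$. Call an injection $\iota:\{1,\dots,k\}\to I$ *feasible* if some realization of $\Psi$ sends $y_{\iota(l)}$ into $B_l$ for every $l$. Suppose that a feasible injection exists, and write $y_{\iota(0)}=o$. By (E2) and the bi-Lipschitz bound, every feasible $\iota$ satisfies
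$$\tfrac13\operatorname{dist}(u_l,u_m)\le\operatorname{dist}(y_{\iota(l)},y_{\iota(m)})\le3\operatorname{dist}(u_l,u_m)\qquad(0\le m<l\le k).$$

Let $\Delta'_l=\min_{m<l}\operatorname{dist}(u_l,u_m)$. Join $l$ to a minimizing $m$ by an edge whose length $t_l$ is the power of two in $[3\Delta'_l,6\Delta'_l)$. This defines a pattern $T$ that does not depend on $\iota$, and every feasible $\iota$ is a copy of it.

By (3), applied to the points $y_{\iota(l)}$, each feasible $\iota$ is realized with probability at most $\prod_lC\ell^rt_l^{-r}/M$. When we multiply this by (6), the edge lengths cancel:
$$\mathbb P\big(\{B_1,\dots,B_k\}\subset\mathcal C\big)\le\nu^k,\qquad\nu=\frac{Cn}{M\ell^3}.$$

The cells hit by a Poisson$(n/2)$ number of uniform points are retained independently, each with probability $1-e^{-n/(2M)}\ge n/(4M)$. This exceeds $\lceil\ell\rceil C_1\nu\ell$, so the set of hit cells stochastically contains the union of $\lceil\ell\rceil$ independent sets as in (F2). It therefore contains a possible value of $\mathcal C$ with probability at least $1-2^{-\ell}$.

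The Poisson sample can be coupled to be part of $x_1,\dots,x_n$, except with probability $e^{-cn}$. Choosing one sample point in each required cell gives (7).

*Step 3: completing the matching.* Fix $\Psi$ and $\tau$ satisfying (7). Since $\Psi$ preserves $\omega$ and is 2-Lipschitz, (E4) and Birkhoff's theorem give a permutation $\sigma_0$ with $\operatorname{dist}(\Psi(y_i),x_{\sigma_0(i)})\le3h\ell$ for all $i$.

Consider the partial injection $\pi=\tau^{-1}\circ\sigma_0$, whose range is $I$. Starting from $i\notin I$, iterate $\pi$ until it is undefined, and call the last index $i^*$. The iteration terminates because $\pi$ is injective and $i$ is outside its range. For the same reason, different starting indices have disjoint orbits. Set $\sigma(i)=\sigma_0(i^*)$ for $i\notin I$, and $\sigma=\tau$ on $I$. Since $\sigma_0(i^*)\notin\tau(I)$, the map $\sigma$ is a permutation.

Each step of an orbit satisfies $\operatorname{dist}(\Psi(y_j),\Psi(y_{\pi(j)}))\le4h\ell$, and hence $\operatorname{dist}(y_j,y_{\pi(j)})\le8h\ell$. By (E5), an orbit has at most $\ell$ steps. Consequently
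$$\operatorname{dist}(\Psi(y_i),x_{\sigma(i)})\le Ch\ell^2\qquad\text{for all }i.\tag{8}$$

If $\operatorname{dist}(y_i,y_j)\ge h$, then (4) follows from (8). If the distance is smaller, $i\ne j$, and the labels are adjacent, then both indices are crowded, and (4) follows from (7) and (E2). Finally, $\Psi(o)=o$ and (8) give
$$\operatorname{dist}(y_i,o)\le2\operatorname{dist}(x_{\sigma(i)},o)+Ch\ell^2,$$
which implies (5) by (E3). ∎

We now return to normal samples. Define $\vartheta(t)\in(0,\pi]$ by $\omega(B(o,\vartheta(t)))=\mathbb P(\|U\|>t)$. Let $\kappa(z)$ be the point of $S$ at distance $\vartheta(\|z\|)$ from $o$ in direction $z/\|z\|$, with $\kappa(0)$ the antipode of $o$. Then $\kappa:\mathbb R^r\to S\setminus\{o\}$ is a homeomorphism carrying $N(0,I_r)$ to $\omega$.

At radius $t$, the radial and tangential stretches of $\kappa$ are $|\vartheta'(t)|$ and $\sin\vartheta(t)/t$. The defining relation gives $(\sin\vartheta)^{r-1}|\vartheta'|\asymp t^{r-1}e^{-t^2/2}$. As $t\to0$, we have $\pi-\vartheta\asymp t$ and $|\vartheta'|\asymp1$. As $t\to\infty$, we have $\vartheta^r\asymp t^{r-2}e^{-t^2/2}$ and $|\vartheta'|\asymp t\vartheta$. Both stretches therefore lie between $c\vartheta/(1+t)$ and $C\vartheta(1+t)$.

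For $z,z'\in B(0,R)$, it follows that
$$\|z-z'\|\le CR\,\frac{\operatorname{dist}(\kappa(z),\kappa(z'))}{\operatorname{dist}(\kappa(z),o)},\tag{9}$$
$$\frac{\operatorname{dist}(\kappa(z),\kappa(z'))}{\operatorname{dist}(\kappa(z),o)}\le CR\|z-z'\|\qquad\text{if }\|z-z'\|\le1/R.\tag{10}$$
Indeed, (9) is trivial when the ratio exceeds $1/2$. Otherwise the shortest geodesic stays at least $\vartheta(\|z\|)/2$ from $o$, its preimage stays in $B(0,R+C)$, and we integrate along it. For (10), integrate along the segment, on which $\vartheta$ varies by a bounded factor.

Let $K$ be the smallest odd integer at least $\ell^{2r+12}$. Obtain $Y_i$ from $Z_i$ by applying $\zeta_K$ to the first coordinate, and let $a_i$ be the label of that coordinate. By Lemma 2, we may apply Lemma 4 to $y_i=\kappa(Y_i)$ and $x_i=\kappa(U_i)$. We may also assume that all $Z_i,Y_i,U_i$ lie in $B(0,R)$.

If $\|Z_i-Z_j\|>c/(KR)$, then $\|U_{\sigma(i)}-U_{\sigma(j)}\|\le2R\le CKR^2\|Z_i-Z_j\|$. Otherwise, with $c$ small, the labels are adjacent and $\|Y_i-Y_j\|\le1/R$. Then (9), (4), (5) and (10) give
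$$\|U_{\sigma(i)}-U_{\sigma(j)}\|\le CR\ell^5\,\frac{\operatorname{dist}(y_i,y_j)}{\operatorname{dist}(y_i,o)}\le CR^2\ell^5K\|Z_i-Z_j\|.$$
Since $CR^2\ell^5K\le\ell^{2r+19}$ for large $n$, Proposition 3 is proved. ∎

### A.5 Proof of Theorem 1

The first lemma turns an $s$-dimensional normal sample into an exact $r$-dimensional one, by a map that is Lipschitz up to a small additive error.

**Lemma 5.** *Let $1\le s<r$ and let $M\ge1$ be odd. There is a map $T:\mathbb R^s\times[0,1)^{r-s}\to\mathbb R^r$ such that $T(Z,\xi)\sim N(0,I_r)$ when $Z\sim N(0,I_s)$ and $\xi$ is uniform and independent of $Z$. For $z,z'\in B(0,R)$ and all $\xi,\xi'$,*
$$\|T(z,\xi)-T(z',\xi')\|\le CR^r\big(M^{r-s}\|z-z'\|+M^{-s}\big).$$

*Proof.* Put $m=r-s$ and $K=M^m$. From the last coordinate $z_s$, define
$$y=\zeta_K(z_s),\qquad w_j=\frac{\lfloor M^jH(z_s)\rfloor+\xi_j}M\quad(1\le j\le m).$$
The residues $\lfloor M^jH(z_s)\rfloor\bmod M$ are the base-$M$ digits of $a_K(z_s)$. By Lemma 2, for random inputs $y$ is standard normal, and the fractional parts of the $w_j$ are uniform, independent of each other and of $y$. Also, $|w_j-M^{j-1}H(z_s)|\le1/M$.

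By Bertrand's postulate, choose distinct primes $q_{jk}\in[M,CM]$ for $j\le m$ and $k<s$. Put $P_k=\prod_jq_{jk}$ and $N_j=\prod_kq_{jk}$, and define $r-1$ elements of $\mathbb R/\mathbb Z$ by
$$t_k=P_k\Phi(z_k)\quad(k<s),\qquad\theta_j=\sum_{k<s}\frac{P_k\Phi(z_k)}{q_{jk}}+\frac{w_j}{N_j}\quad(j\le m).$$

The $t_k$ are independent and uniform, and independent of $(y,w)$. Given $(t,y,w)$, the integers $n_k=\lfloor P_k\Phi(z_k)\rfloor$ are independent and uniform modulo $P_k$. By the Chinese remainder theorem, the residues $n_k\bmod q_{jk}$ are all independent and uniform. The sums $\sum_kn_k/q_{jk}$ are therefore independent over $j$ and uniform on $N_j^{-1}\mathbb Z/\mathbb Z$.

Given $(t,y)$, the terms $w_j/N_j$ are, modulo $1/N_j$, independent and uniform. Hence $(t,\theta)$ is uniform on $(\mathbb R/\mathbb Z)^{r-1}$ and independent of $y$. Since $P_k\le CM^m$ and $N_j\ge M^{s-1}$, changing the input from $(z,\xi)$ to $(z',\xi')$ moves $(y,t,\theta)$ by at most $C(RM^m\|z-z'\|+M^{-s})$.

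Finally, use the Box–Muller map
$$(y,\phi)\mapsto\varrho(y)(\cos2\pi\phi,\sin2\pi\phi),\qquad\varrho(y)=\sqrt{-2\log(1-\Phi(y))}.$$
It turns a standard normal variable and an independent uniform angle into two independent standard normal variables. The derivative $\varrho'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$, so it is bounded. For $|y|=O(R)$, the map thus has Lipschitz constant and values of order at most $R$. Apply it $r-1$ times, each time to the latest normal coordinate and a new angle. The result is $T$. ∎

The second lemma gives the lower bounds. Part (a) is an empirical form of the volume argument from quantization theory (see Kloeckner, 2012).

**Lemma 6.** *Let $s<r$, $L\ge1$ and $\epsilon=L^{-s/(r-s)}$. There is a constant $C_2$ such that the following hold.*

*(a) Under Assumption 1(a), if $n\epsilon^r\ge C_2$, then $\mathbb P(D_n(s,L)<c\epsilon)\le Ce^{-cn}$.*

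*(b) Under Assumption 1(b), if $n\epsilon^r\le1$, then $\mathbb P(D_n(s,L)<cn\epsilon^{r+1})\le C/(n^2\epsilon^r)$.*

*Proof.* Put $t=\chi\epsilon$, where $\chi\in(0,1)$ is a small constant, and note that $(t/L)^s=\chi^s\epsilon^r$.

(a) The set where a Lipschitz map has injective derivative is covered by countably many Borel sets on which the map is bi-Lipschitz (Federer, 1969, Lemma 3.2.2). So $G_0$ is bi-Lipschitz on a set $E$ of normal probability $\delta>0$. Call $j$ *regular* if $U_j\in E$. For all $x$ and $u>0$,
$$\mathbb P\big(j\text{ is regular and }X_j\in B(x,u)\big)\le Cu^r.$$

Choose a large constant $R_0$. With probability $1-Ce^{-cn}$, at least $\delta n/2$ indices are regular, and at most $\delta n/8$ latent points lie outside $B(0,R_0)$. Cover that ball by $m\le C\chi^{-s}\epsilon^{-r}$ balls of radius $t/L$.

Suppose in addition that $D_n(s,L)<\delta t/8$, and take $(G,\sigma)$ with cost below this value. At most $\delta n/8$ matched pairs have error above $t$. Hence at least $\delta n/4$ regular observations lie in $m$ balls of radius $2t$.

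Pick one of these observations from each ball that contains any, obtaining an index set $J$ with $|J|\le m$. If $m\le\delta n/8$, there remains a disjoint set $J'$ of at least $\delta n/8$ regular indices whose observations lie within $4t$ of $\{X_j:j\in J\}$. For fixed $J$ and $J'$, this has probability at most
$$(Cmt^r)^{\delta n/8}\le(C\chi^{r-s})^{\delta n/8}.$$
There are at most $3^n$ pairs $(J,J')$. Choose $\chi$ so that the total is at most $e^{-n}$, and then $C_2$ so that $m\le\delta n/8$.

(b) Divide $[0,1]^s$ into $\lceil\sqrt sL/t\rceil^s$ congruent cubes. Each has diameter at most $t/L$ and normal probability of order $\chi^s\epsilon^r\le1/n$. Let $N_1$ count the cubes containing at least two latent points. Then $\mathbb EN_1\ge c_1\chi^sn^2\epsilon^r$, with $c_1$ independent of $\chi$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}N_1\le\mathbb EN_1$.

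Let $N_2$ count the pairs of observations within distance $3t$. Assumption 1(b) gives
$$\mathbb EN_2\le C\chi^rn^2\epsilon^r,\qquad\operatorname{Var}N_2\le C(n^2t^r+n^3t^{2r})\le Cn^2\epsilon^r.$$
Since $r>s$, we can fix $\chi$ so that $\mathbb EN_2\le c_1\chi^sn^2\epsilon^r/8$. By Chebyshev's inequality, $N_1-N_2\ge cn^2\epsilon^r$, except with probability $C/(n^2\epsilon^r)$.

Choose one latent pair from each of the $N_1$ cubes. For any $(G,\sigma)$, at least $N_1-N_2$ of these disjoint pairs are matched with observations more than $3t$ apart, while their images under $G$ are at most $t$ apart. Each such pair contributes at least $2t$ to the total error. Thus $D_n(s,L)\ge2t(N_1-N_2)/n$. ∎

We can now prove the theorem.

*Part (a).* Put $L_*=\operatorname{Lip}(G_0)\ell^{2r+19}$, so that $L_*\le c_0L_n$. Compose the matching of Proposition 3 with $G_0$, and extend it by Kirszbraun's theorem. This gives
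$$\mathbb P\big(D_n(r,L_*)=0\big)\ge1-C/\ell.\tag{11}$$
A generator may ignore surplus coordinates, so $D_n(s,L_*)\le D_n(r,L_*)$ for $s\ge r$. Now apply Lemma 1.

*Lower bound in part (b).* Write $\epsilon=\epsilon_{n,s}$. Lemmas 1 and 6 cover $n\epsilon^r\ge C_2$ and $n\epsilon^r\le1$. In the remaining range, increase $L$ by a bounded factor until $n\epsilon^r=1$, and use the fact that $D_n(s,L)$ is nonincreasing in $L$.

*Upper bound in part (b), and part (c).* Put $\Gamma=\ell^{3r+20}$, and let $M$ be the largest odd integer with $2\Gamma M^{r-s}\le c_0L_n$. Then $M\ge1$ and $M^{-s}\le C\Gamma^r\epsilon$.

Apply Lemma 5 to each $Z_i$, with independent auxiliary variables $\xi_i$. Apply Proposition 3 to the resulting sample and to $U_1,\dots,U_n$. With probability $1-O(1/\ell)$, some permutation satisfies
$$\|X_{\sigma(i)}-X_{\sigma(j)}\|\le\Gamma\big(M^{r-s}\|Z_i-Z_j\|+M^{-s}\big)\qquad\text{for all }i,j.\tag{12}$$

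Take a maximal $M^{-r}$-separated subset of the latent sample. By (12), the assignment $Z_i\mapsto X_{\sigma(i)}$ is $2\Gamma M^{r-s}$-Lipschitz on this subset. Extend it to a map $G$ with the same constant. An omitted point is within $M^{-r}$ of a retained one, so its error $\|X_{\sigma(i)}-G(Z_i)\|$ is at most $4\Gamma M^{-s}$.

The number $N_3$ of omitted points has mean at most $Cn^2M^{-rs}$. By Markov's inequality, with probability $1-O(1/\ell)$,
$$N_3\le\ell n^2M^{-rs}\le C\ell\,\Gamma^{r^2}n^2\epsilon^r.$$
Since also $N_3\le n$, Lemma 1 yields
$$\hat V_n(s)\le12\Gamma M^{-s}N_3/n\le C\ell\,\Gamma^{r^2+r+1}g_{n,s}\le\ell^bg_{n,s}.$$
If $n^2\epsilon^r\le\ell^{-b}$, the same bound gives $N_3<1$. Then no point is omitted, and $\hat V_n(s)=0$. ∎

### A.6 Proof of Theorem 2 and Corollary 1

The scores are nonnegative by Lemma 1, and ties in (2) go to the smallest rank. Therefore, for every $k$,
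$$\hat V_n(k)\le\lambda_n\ \Longrightarrow\ \hat r\le k,\tag{13}$$
$$\hat V_n(k)\le\lambda_n\ \text{ and }\ \hat V_n(s)>k\lambda_n\text{ for all }s<k\ \Longrightarrow\ \hat r=k.\tag{14}$$

For $s<r$ we have $\epsilon_{n,s}\ge\epsilon_{n,r-1}$ and $g_{n,s}\ge\bar\lambda_n$. Moreover,
$$n^2\epsilon_{n,r-1}^r=(\bar L_n/L_n)^{r(r-1)}.$$
Under the conditions of Theorem 2(a), Theorem 1 gives $\hat V_n(r)=0$ and $\min_{s<r}\hat V_n(s)\ge c'\bar\lambda_n$ with probability tending to one. If $c<c'/r$, then (14) applies with $k=r$.

Under either condition of Theorem 2(b), Theorem 1 gives $\hat V_n(r-1)\le\lambda_n$ with probability tending to one. Then (13) applies with $k=r-1$.

For the corollary, put $\alpha_s=\alpha s/(r-s)$ for $s<r$, so that
$$g_{n,s}=n^{-\max\{\alpha_s,\,(r+1)\alpha_s-1\}},\qquad n^2\epsilon_{n,s}^r=n^{2-r\alpha_s}.$$
If $\alpha_s<\mu$, then $2-r\alpha_s>0$ and the maximum is smaller than $\beta$. Theorem 1 gives $\hat V_n(s)>r\lambda_n$ with probability tending to one.

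If $\alpha_s>\mu$, then either $2-r\alpha_s<0$ or the maximum exceeds $\beta$. Theorem 1 then gives $\hat V_n(s)\le\lambda_n$ with probability tending to one, as it also does for $s=r$.

Finally, $\alpha_s-\mu$ has the same sign as $s-r\mu/(\alpha+\mu)$. Apply (14) with $k=\lceil r\mu/(\alpha+\mu)\rceil$. ∎

### A.7 Proof of Theorem 3

For small $c$, the upper bound on $L_n$ gives $n\epsilon_{n,s}^r\ge C_2$ for all $s<r$. By Lemmas 1 and 6(a),
$$\min_{s<r}\hat V_n(s)\ge c'L_n^{1-r}>r\lambda_n,$$
except with probability $Ce^{-cn}$. By (14) and Lemma 1, it remains to bound $\mathbb P(D_n(r,L_*)>\lambda_n/3)$. This is at most $C/\ell$ by (11), whose proof used only Assumption 1(a).

For the other bound, regard $D_n(r,L_*)$ as a function of the standard normal vector $(Z_i,U_i)_{i\le n}$. It is an infimum of functions with Lipschitz constant at most $2L_*/\sqrt n$, so it satisfies the same bound. By (11), its median is zero.

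The Gaussian concentration inequality states that a $\Lambda$-Lipschitz function exceeds its median by more than $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$. Hence, for large $n$,
$$\mathbb P\big(D_n(r,L_*)>\lambda_n/3\big)\le\exp\Big(-\frac{n\lambda_n^2}{72L_*^2}\Big)\le\exp\Big(-\frac{n\lambda_n^2}{\ell^b}\Big).\qquad∎$$
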